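# THE WORST WINDOW FOR STOCHASTIC APPROXIMATION WITH CORRELATED DATA

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Stochastic approximation, sliding window, data reuse, moment conditions, almost sure convergence.

## SUMMARY

The linear Robbins-Monro recursion is often run with coefficients averaged over a window of recent data. We ask whether this averaging can destroy almost sure convergence. The regressors form a nondegenerate linear process with geometrically decaying coefficients and more than two moments. The errors are independent of the regressors and satisfy moment and spread conditions that hold for normal noise. The window may have any shape but must change slowly with time.

With gains $a/n$, every such window gives convergence. With gains $an^{-\gamma}$, $0<\gamma<1$, the rectangular window of length $\log n$ is the worst: if it gives convergence, then every window does. This happens exactly when the innovations $\xi$ satisfy $E(|\xi|^2/\log(2+|\xi|^2))^{1/\gamma}<\infty$. For rectangular windows we obtain, under a regularity condition, a necessary and sufficient series test for each convergence rate below $\gamma/2$. The test applies when the regressors are independent or the window is at least $(\log n)^{2/3}$ long. There are ARMA data for which every constant window and the full window give convergence, while the logarithmic window gives unbounded iterates.

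## 1. Introduction.

Let $X_j\in\mathbb R^p$ be regressors and $s_j$ responses, and put $R=E(X_jX_j')$ and $P=E(s_jX_j)$. Farden (1976) studied the estimation of $w_o=R^{-1}P$ from correlated data by

$$W_{n+1}=W_n+\mu_n(P_n-F_nW_n).\tag{1}$$

His principal example is

$$F_n=K_n^{-1}\sum_{j=n-K_n+1}^nX_jX_j',\qquad P_n=K_n^{-1}\sum_{j=n-K_n+1}^ns_jX_j,\tag{2}$$

for which he suggests three window lengths: $K_n=1$, a constant $K$, and $n$. A longer window estimates $R$ and $P$ more accurately. Does convergence for these three choices therefore imply convergence for the windows in between?

The answer is yes for Farden's gains $a/n$, in the model of Section 2. It is no for the gains $\mu_n=an^{-\gamma}$, $0<\gamma<1$. The reason is that an observation with $|X_n|^2=x$ stays in the window for $K$ steps. If $x$ is large, it multiplies an error of order $n^{-\gamma/2}$ by roughly $(\mu_nx/K)^K$. The error then reaches $n^{-\beta}$ when $x$ is of order

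$$b_n=K_n\,n^{\gamma+(\gamma/2-\beta)/K_n}.\tag{3}$$

This threshold is smallest when $K_n$ is of order $\log n$.

Fix $\beta<\gamma/2$. We prove that $n^\beta|W_n-w_o|$ tends to zero or is unbounded, almost surely, according as $\sum\Pr(|\xi|^2>b_n)$ converges or diverges, where $\xi$ is an innovation of the regressors. This requires that the regressors be independent or that $K_n\ge(\log n)^{2/3}$, and that either $b_n$ or the tail of $|\xi|$ be regular. We also prove that the logarithmic rectangular window is the worst among slowly changing windows of all shapes.

For gains of order $1/n$, Farden's hypotheses were relaxed by Györfi (1980) and Kouritzin (1996); see also Eweda and Macchi (1983). The closest work is that of Kouritzin and Sadeghi (2015), who treat (1) and (2) with constant $K$ and gains $n^{-\gamma}$. For independent data they obtain the rate $n^{-\beta}$, $0\le\beta<\gamma-\frac12$, from moments of order $2/(\gamma-\beta)$, whatever $K$ is. They also allow long memory and heavy-tailed errors, which we do not. In our model the exact order for independent regressors is the smaller number $4K/((2K+1)\gamma-2\beta)$, which *increases* with $K$.

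Nguyen et al. (2026) relate gains to moments for martingale difference noise, a condition that overlapping windows violate. For *disjoint* batches, Gürbüzbalaban, Şimşekli and Zhu (2021) and Głowacki, Kulik and Soulier (2026) find that larger batches reduce the effect of heavy tails. Repeated multiplication by a persistent large regressor appears in Li and Wu (2026), where it destroys stationary moments at constant gain. None of these papers gives a necessary and sufficient condition that depends on the window.

Section 2 states the assumptions. Section 3 reduces convergence to a condition on the path of the regressors, and Section 4 verifies that condition. Section 5 proves the converse. The exact criteria and the examples are collected in Section 6. Section 7 treats the gains $a/n$.

## 2. Notation and basic assumptions.

We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $[x]$ for the integer part. The relation $A\ge B$ means that $A-B$ is nonnegative definite. Time intervals are sets of integers. The letters $c$ and $C$ denote positive nonrandom constants that may change from line to line and do not depend on time. Equation (1) of item (2.3) is cited elsewhere as (2.3.1). The following assumptions hold throughout.

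**(2.1) ASSUMPTION.** $X_j=\sum_{i\ge0}A_i\xi_{j-i}$, where the $\xi_j\in\mathbb R^d$, $j\in\mathbb Z$, are i.i.d. with mean zero. The matrix $A_0$ has rank $d$, $\|A_i\|=O(\rho^i)$ for some $0<\rho<1$, and $R$ is positive definite. With $Y_j=|\xi_j|^2$ and $Y=Y_0$, we have $EY^{\alpha_0}<\infty$ for some $\alpha_0>1$.

This includes $X_j=(x_j,\dots,x_{j-p+1})'$ for a causal ARMA process $x_j$ with such innovations. The *independent case* is the case $A_i=0$ for $i\ge1$.

**(2.2) ASSUMPTION.** $s_j=X_j'w_o+e_j$, where $\{e_j\}$ is independent of $\{\xi_j\}$. With suprema taken over real $z$ and finitely supported sequences with $\sum\lambda_j^2=1$,

(i) $\sup E|\sum\lambda_je_j|^r<\infty$ for every $r>0$;

(ii) $\pi(\varepsilon)=\sup\Pr(|z+\sum\lambda_je_j|\le\varepsilon)\to0$ as $\varepsilon\to0$.

Both hold for zero-mean normal errors whose covariance matrices have eigenvalues bounded away from $0$ and $\infty$. Condition (ii) is used only to prove divergence.

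**(2.3) ASSUMPTION.** We have

$$F_n=\sum_ih_{n,i}X_{n-i}X_{n-i}',\qquad P_n=\sum_ih_{n,i}s_{n-i}X_{n-i}.$$

The nonrandom weights $h_{n,i}\ge0$ vanish unless $0\le i<n$, satisfy $\sum_ih_{n,i}=1$, and change slowly in the sense that, for some constant $D$,

$$h_{m,i}\le Dh_{n,i}\qquad(m\le n\le8m).\tag{1}$$

Such an array is called a *window*. It is *rectangular* if $h_{n,i}=1/K_n$ for $0\le i<K_n$, with $K_1=1$ and $K_{n+1}-K_n\in\{0,1\}$. Condition (1) then says that $K_{8n}\le DK_n$. Examples are $K_n=\min(n,K)$, $1+[\log n]$, and $[n^\nu]$ with $0<\nu\le1$. Weights proportional to $f(i/K_n)$, with $f\ge0$ nonincreasing and $f(0)>0$, also form a window. This covers triangular and exponential tapers.

For $t\le n\le8t$ and every $j$, (1) gives

$$\sum_{k=t}^nh_{k,k-j}\le D,\qquad \sum_{k=t}^nF_k\ge D^{-1}\sum_ih_{t,i}\sum_{k=t}^nX_{k-i}X_{k-i}'.\tag{2}$$

**(2.4) ASSUMPTION.** $W_{n+1}=W_n+\mu_n(P_n-F_nW_n)$, where $W_1$ is nonrandom and $\mu_n=an^{-\gamma}$ with $a>0$. Except in Section 7, $0<\gamma<1$.

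Put $V_n=W_n-w_o$ and $Q_{t,n}=(I-\mu_nF_n)\cdots(I-\mu_tF_t)$, an empty product being $I$. Then

$$V_{n+1}=Q_{t,n}V_t+U_{t,n},\tag{1}$$

where

$$U_{t,n}=\sum_j\Psi_j(t,n)e_j,\qquad \Psi_j(t,n)=\sum_{k=t}^n\mu_kh_{k,k-j}Q_{k+1,n}X_j.$$

We fix a real number $\beta<\gamma/2$, possibly negative, and set

$$\sigma=\gamma/2-\beta>0.$$

For a rectangular window, $b_n=K_nn^{\gamma+\sigma/K_n}$.

## 3. A pathwise condition for almost sure convergence.

Call time $k$ *stable* if $\mu_k\|F_k\|\le1$. Set $g_k=1$ at stable times and $g_k=2\mu_k\|F_k\|$ otherwise, so that $\|I-\mu_kF_k\|\le g_k$. For an interval $J$, let $G_J=\prod_{k\in J}g_k$.

The first lemma uses an energy inequality of the kind familiar for the LMS algorithm (Hassibi, Sayed and Kailath (1996)). The second is the usual persistent excitation argument; compare Weiss and Mitra (1979). Both hold also for $\gamma=1$.

**(3.1) LEMMA.** *For $r\ge2$ and $t\le n\le8t$,*
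$$E\big(|U_{t,n}|^r\mid\{\xi_j\}\big)\le C\mu_t^{r/2}G_{[t,n]}^r.$$

PROOF. Fix a unit vector $y$ and put $u_k=Q_{k+1,n}'y$, so that $u_{k-1}=(I-\mu_kF_k)u_k$. Since $1-x+x^2\le\max(1,x^2)$ for $x\ge0$,
$$|u_{k-1}|^2+\mu_ku_k'F_ku_k\le g_k^2|u_k|^2.$$
Backward induction from $k=n$ gives $\sum_{k=t}^n\mu_ku_k'F_ku_k\le G_{[t,n]}^2$. By the Schwarz inequality and (2.3.2),
$$\sum_j(y'\Psi_j(t,n))^2\le D\mu_t\sum_j\sum_{k=t}^n\mu_kh_{k,k-j}(u_k'X_j)^2\le D\mu_tG_{[t,n]}^2.$$
Apply Assumption (2.2)(i) to each coordinate of $U_{t,n}$. ∎

**(3.2) LEMMA.** *Suppose that all times in $[t,n]$ are stable, that $\sum_{k=t}^n\mu_kF_k\ge\lambda I$, and that $\sum_{k=t}^n\mu_k\|F_k\|\le\Lambda$. Then $\|Q_{t,n}\|^2\le1-\lambda/(2+2\Lambda^2)$.*

PROOF. Let $|v|=1$, $v_k=Q_{t,k-1}v$, $\Delta_k=\mu_kv_k'F_kv_k$, and $\Delta=\sum_{k=t}^n\Delta_k$. Stability gives $|v_{k+1}|^2\le|v_k|^2-\Delta_k$, so $|Q_{t,n}v|^2\le1-\Delta$. Also $|v_{k+1}-v_k|^2\le\mu_k\|F_k\|\Delta_k$, so $|v_k-v|^2\le\Lambda\Delta$. Hence
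$$\lambda\le\sum_k\mu_kv'F_kv\le2\Delta+2\sum_k\mu_k\|F_k\|\,|v_k-v|^2\le(2+2\Lambda^2)\Delta.\qquad∎$$

From now on $N$ runs through large powers of $2$, called *scales*. Thus $\sum_NN^{-\varepsilon}<\infty$ for every $\varepsilon>0$. *Eventually* means almost surely for all sufficiently large scales. Put
$$\ell=\lceil(\log N)^2\rceil,\qquad T=\lceil\ell^4N^\gamma\rceil.$$
The *blocks* of scale $N$ are the intervals $J=[t,t+2T-1]$ with $t=N+(i-1)T$, $0\le i\le N/T$. They lie in $[7N/8,3N]$, and their second halves cover $[N,2N]$.

**(3.3) LEMMA.** *Eventually, $\sum_{j\in B}X_jX_j'\ge cI$ for every interval $B\subset[1,4N]$ with $\ell$ elements.*

PROOF. Choose $q$ so that $X^\circ=\sum_{i<q}A_i\xi_{-i}$ has a positive definite covariance matrix. There is an $\eta\in(0,1)$ such that
$$\Pr(|u'X^\circ+z|\le2\eta)\le1-\eta$$
for all unit vectors $u$ and real $z$. Otherwise compactness would give a unit vector $u$ with $u'X^\circ$ constant.

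Conditioning successively at times $q$ apart gives
$$\Pr\big(\max_{j\in B}|u'X_j|\le2\eta\big)\le(1-\eta)^{[\ell/q]}.$$
Sum this over all $B$ and over an $(\eta/N)$-net of the unit sphere with $O(N^p)$ points. The result is summable in $N$. So is $\Pr(\max_{1\le j\le4N}|X_j|>N)=O(1/N)$. By the Borel-Cantelli Lemma, eventually $\max_{j\in B}|u'X_j|\ge\eta$ for every $B$ and every unit vector $u$. ∎

**(3.4) THEOREM.** *Suppose that, for some $r>0$,*
$$\sum_N\sum_J(N^{-\sigma}G_J)^r<\infty\quad\text{a.s.},\tag{1}$$
*where $J$ runs through the blocks of scale $N$. Then $n^\beta V_n\to0$ a.s.*

PROOF. Condition (1) persists when $r$ increases, so take $r\ge\max(2,4/\sigma)$. Let $J$ begin at $t$, and let $n\in J$. If $k$ is the last unstable time in $[t,n]$, then $|U_{t,n}|\le|U_{t,k}|+|U_{k+1,n}|$. Therefore
$$\max_{n\in J}|U_{t,n}|\le\max_{k\in J\text{ unstable}}|U_{t,k}|+\max_{[k,n]\subset J\text{ stable}}|U_{k,n}|.$$
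The product $G_{[t,k]}$ at least doubles at each unstable time. Lemma (3.1) thus gives
$$E\Big(\max_{n\in J}|N^\beta U_{t,n}|^r\Bigm|\{\xi_j\}\Big)\le CN^{-\sigma r}(G_J^r+T^2).$$
The right side is a.s. summable over all blocks and scales. Hence
$$\max_J\max_{n\in J}N^\beta|U_{t,n}|\to0\quad\text{a.s.}\tag{2}$$

By (1), eventually $G_J\le N^\sigma$, so $J$ contains at most $\sigma\log_2N$ unstable times. If $n$ lies in the second half of $J$, then $[t,n]$ contains at least $T/(2\ell)$ disjoint stable intervals with $\ell$ elements. On each of them, (2.3.2) and Lemma (3.3) allow us to apply Lemma (3.2) with $\lambda=cN^{-\gamma}$ and $\Lambda=\ell$. Consequently
$$\|Q_{t,n}\|\le N^\sigma\exp(-cTN^{-\gamma}\ell^{-3})\le N^\sigma e^{-c\ell}\to0.\tag{3}$$

Put $x_n=n^\beta|V_n|$. By (2.4.1), (2) and (3), for all large $n$ we have $x_{n+1}\le\frac12x_{t(n)}+o(1)$, where $n/4\le t(n)\le n$. Induction shows that $x_n$ is bounded. Then $\limsup x_n\le\frac12\limsup x_n$, so $x_n\to0$. ∎

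## 4. Sufficient conditions for (3.4.1).

For each scale choose a nonrandom $\kappa\ge1$ such that $h_{k,i}\le1/\kappa$ for all $i$ and $N/2\le k\le4N$. Call an index $m$ with $|m|\le4N$ *large* if
$$Y_m>\delta\kappa N^\gamma.$$
The constant $\delta$ is fixed in the next lemma.

Put $\phi_l=\|A_l\|\sum_i\|A_i\|$. The Schwarz inequality gives $|X_j|^2\le\sum_l\phi_lY_{j-l}$. Define
$$\omega_{k,m}=\mu_k\sum_{l=0}^{\ell}\phi_lh_{k,k-m-l},\qquad Z_k=\sum_{m\text{ large}}\omega_{k,m}Y_m.$$

**(4.1) LEMMA.** *There is a $\delta>0$ for which the following hold.*

(i) *Eventually, $g_k\le\max(1,4Z_k)$ for all $N/2\le k\le4N$.*

(ii) *Along any set of scales on which $\Pr(Y>\delta\kappa N^\gamma)\le N^{-1+o(1)}$, distinct large indices are eventually more than $3T$ apart.*

PROOF. We have $\mu_k\|F_k\|\le\mu_k\sum_{i,l}h_{k,i}\phi_lY_{k-i-l}$. The terms with $l>\ell$ have total expectation $O(\rho^\ell)$, so their sum exceeds $\frac14$ with probability $O(N^{-2})$.

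The variables $\omega_{k,m}Y_m1\{m\text{ not large}\}$ are independent. They are bounded by $C_0\delta$, where $C_0=2a\sum\phi_l$, and their total expectation is $O(N^{-\gamma})$. We use Chernoff's inequality: a sum of independent variables in $[0,B]$, with expectation at most $v$, exceeds $x>v$ with probability at most $(ev/x)^{x/B}$. With $\delta=\gamma/(8C_0)$, our sum exceeds $\frac14$ with probability $O(N^{-2})$.

It follows that eventually $\mu_k\|F_k\|\le\frac12+Z_k$ for all $k$ in question. At an unstable time this forces $Z_k>\frac12$, and then $g_k\le4Z_k$. This proves (i).

The probability that (ii) fails at scale $N$ is at most $CNT\,N^{-2+o(1)}=N^{\gamma-1+o(1)}$, which is summable. ∎

**(4.2) THEOREM.** *If*
$$E\big(Y/\log(2+Y)\big)^{1/\gamma}<\infty,\tag{1}$$
*then $n^\beta V_n\to0$ a.s. for every window and every $\beta<\gamma/2$.*

PROOF. For any $u>0$, condition (1) is equivalent to $\sum_n\Pr(Y>un^\gamma\log n)<\infty$. Hence
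$$\max_{|m|\le4N}Y_m=o(N^\gamma\log N)\quad\text{a.s.}$$
Take $\kappa=1$. By (1) and Markov's inequality, Lemma (4.1)(ii) applies to all scales. By Lemma (4.1)(i) and (2.3.1), eventually
$$\log G_J\le4\sum_{k\in J}Z_k\le CN^{-\gamma}\sum_i\sum_{l\le\ell}h_{4N,i}\phi_l\sum_{k\in J}Y_{k-i-l}1\{k-i-l\text{ large}\}.$$
The innermost sum has at most one nonzero term. Thus $\max_J\log G_J=o(\log N)$, and (3.4.1) holds for large $r$. ∎

For a rectangular window, define
$$L_n=\begin{cases}K_n&\text{in the independent case,}\\ \max\{K_n,(\log n)^{2/3}\}&\text{otherwise,}\end{cases}\qquad \bar b_n=L_nn^{\gamma+\sigma/L_n}.$$

**(4.3) THEOREM.** *Let the window be rectangular. Suppose that, for some $q>0$,*
$$\sum_n\Pr(Y>u\bar b_n)\le Cu^{-q}\qquad(0<u\le1).\tag{1}$$
*Then $n^\beta V_n\to0$ a.s.*

PROOF. Put $\epsilon_m=Y_m/\bar b_m$. Integrating (1) against $ru^{r-1}du$ gives $\sum E\min(1,\epsilon_m^r)<\infty$ for $r>q$. Hence
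$$\sum_m\epsilon_m^r<\infty\quad\text{a.s.}\qquad(r>q).\tag{2}$$
Take $\kappa=K_{N/2}$. Call the scale *long* if $\kappa>\log N$ and *short* otherwise. We verify (3.4.1) separately for each kind of block.

*Long scales.* If $\kappa\ge N^{1-\gamma}$, there are eventually no large indices, because $EY<\infty$ gives $\max_{|m|\le4N}Y_m=o(N)$ a.s. Otherwise $K_{4N}=o(N)$. In that case, if $k$ belongs to a block and $\omega_{k,m}>0$, then $N/2\le m\le4N$. For such $m$ we have $L_m=K_m$ and $\bar b_m\le C\kappa N^\gamma$. Since $\epsilon_m\to0$, eventually none of these indices is large. In both cases $G_J=1$.

*Short scales.* Now $K_{4N}\le D\log N$, so $\omega_{k,m}>0$ requires $m\le k\le m+2\ell$. The indices that affect $J=[t,t+2T-1]$ lie in $J^+=[t-2\ell,t+2T-1]$, which has at most $3T$ elements. If $J^+$ contains no large index, then eventually $G_J=1$.

The window length changes at most $D\log N$ times before $4N$. An index is large with probability $O(N^{-\gamma})$. The probability that a large index lies within $2\ell$ of a change is therefore $O(N^{-\gamma}\ell\log N)$, which is summable. We may thus assume that $K_k=K_m$ for $m\le k\le m+2\ell$ whenever $m\in J^+$ is large.

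*One large index.* Suppose that $m$ is the only large index in $J^+$, and write $K=K_m$ and $L=L_m$. With $x=C_1m^{-\gamma}Y_m$ for a suitable constant $C_1$, Lemma (4.1)(i) gives
$$g_{m+i}\le\max\{1,(x/K)\rho^{(i-K+1)^+}\}\qquad(i\ge0,\ m+i\in J).$$
The times of $J$ before $m$ are stable. In the independent case, so are those from $m+K$ on. Therefore
$$\log G_J\le K\log^+(x/K)+C\big(\log^+(x/K)\big)^2,\tag{3}$$
and the last term is absent in the independent case.

Let $y=\log^+(x/L)$. Since $x/L=C_1\epsilon_mm^{\sigma/L}$, eventually $y\le\sigma(\log m)/L$. Outside the independent case, $L\ge(\log m)^{2/3}$, and so $y^2\le\sigma^2L$. Now use $\log^+(x/K)\le y+\log(L/K)$, $K\log(L/K)\le L$, and $(\log L)^2\le L$ in (3). In either case we obtain
$$\log G_J\le L(y+C).$$
If $y>0$, this gives $G_J\le(C\epsilon_m)^Lm^\sigma\le CN^\sigma\epsilon_m$ eventually. If $y=0$ and $L=K$, then (3) gives $G_J=1$. If $y=0$ and $L>K$, then $L=(\log m)^{2/3}$ and $G_J\le e^{CL}\le N^{\sigma/2}$. Thus
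$$N^{-\sigma}G_J\le N^{-\sigma/2}+C\epsilon_m.$$
Each $m$ belongs to a bounded number of the sets $J^+$. By (2), all blocks considered so far make a finite contribution to (3.4.1) when $r$ is large.

*Several large indices, $L_n\to\infty$.* Fix $0<\varepsilon<1$. At a large short scale, every $n$ between $N^{1-\varepsilon}$ and $2N^{1-\varepsilon}$ satisfies $L_n\le\log N$, and hence
$$\bar b_n\le N^{(1-\varepsilon)\gamma+o(1)}\le\delta N^\gamma.$$
By (1), $\Pr(Y>\delta N^\gamma)=O(N^{-1+\varepsilon})$. Lemma (4.1)(ii) shows that eventually no $J^+$ contains two large indices.

*Several large indices, $L_n$ bounded.* This is the independent case with $K_n=K$ for all large $n$. Let $\alpha=\max\{\alpha_0,(\gamma+\sigma/K)^{-1}\}$. Then $\alpha>1$, and $EY^\alpha<\infty$ by (1) and Assumption (2.1).

Put $\Gamma_m=C_2N^{-\gamma}Y_m$, with $C_2$ so large that $\Gamma_m\ge1+4\omega_{k,m}Y_m$ for every large index $m$ and $k\ge N/2$. Each index affects only $K$ times, so eventually
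$$G_J\le\widehat G_J:=\prod_{m\in J^+\text{ large}}\Gamma_m^K.$$
Let $z=3T\,E\Gamma_0^\alpha=N^{-\gamma(\alpha-1)+o(1)}$. Summing over the possible sets of large indices gives
$$E\big(\widehat G_J^{\alpha/K};\ J^+\text{ contains at least two large indices}\big)\le\sum_{i\ge2}z^i\le2z^2.$$
There are at most $2N/T$ blocks of scale $N$. The sum of $(N^{-\sigma}\widehat G_J)^{\alpha/K}$ over those now under consideration therefore has expectation at most
$$CN^{1-\alpha(\gamma+\sigma/K)}z\le Cz.$$
This is summable in $N$. These blocks thus make a finite contribution to (3.4.1) for every $r\ge\alpha/K$. Theorem (3.4) completes the proof. ∎

## 5. A necessary condition.

In this section the window is rectangular. Write
$$\mathcal I_n=[n-K_n+1,n],\qquad H_n=\sum_{j\in\mathcal I_n}X_jX_j',\qquad\theta_n=\mu_n/K_n,$$
so that $\mu_nF_n=\theta_nH_n$. The left end of $\mathcal I_n$ is nondecreasing. For $m\le n<m+K_m$ we have $m\in\mathcal I_n$ and $\theta_m/(2D)\le\theta_n\le\theta_m$.

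The matrices that follow a large observation are themselves large and need not commute, so we must exclude cancellation in their product. We use a variant of the classical fact that the power method increases the Rayleigh quotient.

**(5.1) LEMMA.** *Let $K=K_m$, $x=|X_m|^2$ and $\tau=\theta_mx/(16D)$. Suppose that, for some $\Lambda\ge1$,*
$$\tau\ge1+8\Lambda,\qquad\sum_{j\in\mathcal I_m\setminus\{m\}}|X_j|^2\le x/4,\qquad\|H_n\|\le\Lambda x\quad(m\le n<m+K).$$
*Let $t\in\{m,m+1\}$ and $v_t=X_m$. For $t\le n<m+K$ let $v_{n+1}=(I-\theta_nH_n)v_n+f_n$, where $|f_n|\le|X_m|$. Then*
$$|v_{m+K}|\ge\tau^{m+K-t}|X_m|.$$

PROOF. We may assume $t<m+K$. Put $\mathcal R_n(v)=v'H_nv/|v|^2$. We show inductively that $|v_n|\ge\tau^{n-t}|X_m|$ and that, for $n<m+K$, $\mathcal R_n(v_n)\ge x/2$. Initially $\mathcal R_t(v_t)\ge x$, because $H_t\ge X_mX_m'$.

Suppose that the claims hold up to $n<m+K$, and put $B=\theta_nH_n-I$. Let $\zeta$ be a random eigenvalue of $B$, with probabilities given by the squared coordinates of $v_n/|v_n|$ in an orthonormal eigenbasis. Then $\zeta\ge-1$ and $\bar\zeta=E\zeta\ge4\tau-1\ge3\tau$. Hence $|Bv_n|\ge3\tau|v_n|$, which gives $|v_{n+1}|\ge\tau|v_n|$. Moreover,
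$$E\zeta^3-\bar\zeta E\zeta^2=E\big((\zeta-\bar\zeta)^2(\zeta+\bar\zeta)\big)\ge0.$$
This says that $\mathcal R_n(Bv_n)\ge\mathcal R_n(v_n)$.

Adding $f_n$ to $-Bv_n$ moves the corresponding unit vector by at most $2|f_n|/|Bv_n|$. It therefore lowers $\mathcal R_n$ by at most $2\Lambda x\tau^{-(n-t+1)}$.

If $n+1<m+K$, replacing $H_n$ by $H_{n+1}$ lowers the quotient by at most $|X_j|^2$, where $j$ is the index, if any, that leaves the window. These indices are distinct elements of $\mathcal I_m\setminus\{m\}$. The total loss since time $t$ is thus at most $x/4+2\Lambda x/(\tau-1)\le x/2$. ∎

**(5.2) THEOREM.** *Let the window be rectangular. If $\sum_n\Pr(Y>Mb_n)=\infty$ for every $M$, then $\limsup n^\beta|V_n|=\infty$ a.s.*

PROOF. Fix a large $M$. The constants $c$ and $C$ below do not depend on it. For large $m$, put $K=K_m$ and $S=\lceil\varepsilon m^\gamma\rceil$, where $\varepsilon>0$ will be chosen independently of $M$. Set $A_i=0$ for $i<0$.

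Let $\mathcal A_m$ be the event that
$$\sum_{|j-m|<K}|X_j-A_{j-m}\xi_m|^2\le Km^\gamma\tag{1}$$
and, if $K\le\log m$, that also
$$\sum_{j=m-2S}^{m-1}|X_j|^2\le4S\operatorname{tr}R,\qquad\sum_{j=m-K-S+1}^{m-K}X_jX_j'\ge\tfrac12SR.\tag{2}$$
This event is independent of $\xi_m$. Markov's inequality, stationarity and the ergodic theorem show that $\Pr(\mathcal A_m)\to1$.

Let $\mathcal B_m=\{Y_m>Mb_m\}$ and $\mathcal E_m=\mathcal A_m\cap\mathcal B_m$. Then
$$\Pr(\mathcal E_m)=(1-o(1))\Pr(\mathcal B_m),\qquad\Pr(\mathcal E_m\cap\mathcal E_n)\le\Pr(\mathcal B_m)\Pr(\mathcal B_n)\quad(m\ne n).$$
The number of events $\mathcal E_m$, $m\le n$, that occur therefore has mean tending to infinity and variance of smaller order than its squared mean. By Chebyshev's inequality, as in Kochen and Stone (1964), infinitely many $\mathcal E_m$ occur a.s.

On $\mathcal E_m$ we have $Km^\gamma\le Y_m/M$. Since $A_0$ has rank $d$, (1) gives $|X_m|^2\ge cY_m$. It also gives $\|H_n\|\le CY_m$ for $m\le n<m+K$, and $\sum_{j\in\mathcal I_m\setminus\{m\}}|X_j|^2\le Y_m/M$. For large $M$, Lemma (5.1) thus applies with
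$$\tau\ge cMm^{\sigma/K}.$$
We claim that on $\mathcal E_m$, for large $m$, some unit vector $y$ depending only on $\{\xi_j\}$ satisfies
$$\sum_j\big(y'\Psi_j(1,m+K-1)\big)^2\ge cM^2m^{-2\beta}.\tag{3}$$

*Case $K>\log m$.* The vectors $v_n=\Psi_m(1,n-1)/\theta_m$ satisfy the recursion of Lemma (5.1) with $t=m+1$ and $f_n=(\theta_n/\theta_m)X_m$. Also $\theta_m|X_m|\ge\theta_m^{1/2}\ge c/m$. Hence
$$|\Psi_m(1,m+K-1)|\ge\theta_m|X_m|\tau^{K-1}\ge cm^{-1}(cM)^{(\log m)/2}.$$
If $M$ is large enough, this implies (3) for all large $m$.

*Case $K\le\log m$.* Lemma (5.1) with $t=m$ and $f_n=0$ gives
$$\|Q_{m,m+K-1}\|\ge\tau^K\ge cMm^\sigma.\tag{4}$$
Consider the indices $j\in B=[m-K-S+1,m-K]$. They have left the window by time $m$, so
$$\Psi_j(1,m+K-1)=Q_{m,m+K-1}\Psi_j(1,m-1).$$

By (2) and (2.3.2), $\sum_{k=m-K-S+1}^{m-1}\mu_k\|F_k\|\le C\varepsilon$. For $k$ in this range it follows that $\|Q_{k+1,m-1}-I\|\le\eta:=e^{C\varepsilon}-1$. Thus, for $j\in B$,
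$$\Psi_j(1,m-1)=w_j(X_j+\Delta_j),\qquad|\Delta_j|\le\eta|X_j|,$$
where $w_j=\sum_{k:\,j\in\mathcal I_k}\theta_k\ge K_j\theta_m\ge\mu_m/D$. For every unit vector $u$, (2) now gives
$$\sum_{j\in B}\big(u'\Psi_j(1,m-1)\big)^2\ge(\mu_m/D)^2S\Big(\tfrac14\lambda_{\min}(R)-4\eta^2\operatorname{tr}R\Big)\ge cm^{-\gamma},$$
once $\varepsilon$ is fixed small enough. Choose $y$ with $|Q_{m,m+K-1}'y|=\|Q_{m,m+K-1}\|$. Since $2\sigma-\gamma=-2\beta$, (4) yields (3).

Now condition on $\{\xi_j\}$, choose $m$ for which (3) holds, and put $n=m+K\le2m$. Then $n^\beta y'V_n=z+\sum\lambda_je_j$, where $z$ and the $\lambda_j$ are fixed and $\sum\lambda_j^2\ge cM^2$. By Assumption (2.2)(ii), for every $x>0$,
$$\Pr\big(\sup_nn^\beta|V_n|\le x\big)\le\pi(Cx/M).$$
Let $M\to\infty$. ∎

## 6. Application of Theorems (4.2), (4.3) and (5.2).

**(6.1) THEOREM.** *Let the window be rectangular, let $\beta<\gamma/2$, and let $b_n=K_nn^{\gamma+(\gamma/2-\beta)/K_n}$. Suppose that we are in the independent case, or that $K_n\ge(\log n)^{2/3}$ for all large $n$. Suppose also that at least one of the following holds:*

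(a) *$b_n/b_m\ge c(n/m)^\varepsilon$ for some $\varepsilon>0$ and all $n\ge m$;*

(b) *$\Pr(Y>x/2)\le C\Pr(Y>x)$ for all $x>0$.*

*Then, almost surely,*
$$\limsup_{n\to\infty}n^\beta|W_n-w_o|=\begin{cases}0&\text{if }\sum_n\Pr(Y>b_n)<\infty,\\ \infty&\text{if }\sum_n\Pr(Y>b_n)=\infty.\end{cases}$$

PROOF. Let $\Sigma(u)=1+\sum_n\Pr(Y>ub_n)$. We have $\Sigma(u/2)\le C\Sigma(u)$. Under (b) this is immediate. Under (a), choose an integer $k$ such that $b_m\ge2b_n$ for $m\ge kn$, and group the terms with $kn\le m<k(n+1)$.

Thus either $\Sigma$ is identically infinite, or $\Sigma(u)\le Cu^{-q}$ on $(0,1]$ for some $q$. Since $\bar b_n=b_n$ for large $n$, Theorems (4.3) and (5.2) give the result. ∎

Condition (a) holds for constant windows. It also holds whenever $K_n\ge c\log n$, since then $b_n\asymp K_nn^\gamma$ for every $\beta$. The next three corollaries therefore need no regularity of the tail.

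**(6.2) COROLLARY.** *The following are equivalent:*

(i) *$W_n\to w_o$ a.s. for the rectangular window $K_n=1+[\log n]$;*

(ii) *$E(Y/\log(2+Y))^{1/\gamma}<\infty$;*

(iii) *$n^\beta(W_n-w_o)\to0$ a.s. for every window and every $\beta<\gamma/2$.*

PROOF. For the logarithmic window, $b_n\asymp n^\gamma\log n$. Theorem (6.1) shows that (i) implies (ii). Theorem (4.2) shows that (ii) implies (iii), which contains (i). ∎

**(6.3) COROLLARY.** *Let the window be rectangular with $K_n\ge c\log n$. If $\sum\Pr(Y>K_nn^\gamma)<\infty$, then $n^\beta V_n\to0$ a.s. for every $\beta<\gamma/2$. Otherwise, almost surely, neither $W_n$ nor $\overline W_n=n^{-1}\sum_{k\le n}W_k$ is bounded by any power of $n$. For $K_n=[n^\nu]$, the first alternative holds if and only if $E|\xi_0|^{2/(\gamma+\nu)}<\infty$.*

PROOF. Apply Theorem (6.1) for every rational $\beta<\gamma/2$, including negative values. Constant factors in $b_n$ do not affect the test, as its proof shows. For the averages, use $W_n=n\overline W_n-(n-1)\overline W_{n-1}$. ∎

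**(6.4) COROLLARY.** *In the independent case, let $K_n=\min(n,K)$ and $\beta<\gamma/2$. Then $n^\beta V_n\to0$ a.s. if and only if*
$$E|X_0|^{4K/((2K+1)\gamma-2\beta)}<\infty.$$
*Otherwise $n^\beta V_n$ is a.s. unbounded.*

PROOF. Here $b_n=Kn^{\gamma+\sigma/K}$ for $n\ge K$, and $|X_0|^2\asymp Y$. ∎

**(6.5) Independent Student regressors.** Let $\gamma=3/5$, and let all coordinates of the $X_j$ be independent Student variables with three degrees of freedom. Their absolute moments are finite exactly below order $3$.

By Corollary (6.4), the constant windows $K=1,2,3,4$ give a.s. convergence, and every constant window $K\ge5$ gives a.s. unbounded iterates. By Corollary (6.3), the window $[n^\nu]$ restores convergence exactly when $\nu>1/15$.

**(6.6) ARMA regressors.** Take any process allowed by Assumption (2.1) for which
$$\Pr(Y>x)\asymp x^{-1/\gamma}(\log x)^{1/\gamma-1}\qquad(x\to\infty).$$
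Then $\Pr(Y>n^\gamma\log n)\asymp1/(n\log n)$. By Corollary (6.3), the logarithmic window gives iterates that are not bounded by any power of $n$.

Suppose instead that, for every large $n$,
$$K_n\le\frac{\log n}{\log\log n}\qquad\text{or}\qquad K_n\ge\log n\,\log\log n.$$
With $u=(\log n)/L_n$ we have $\bar b_n/(n^\gamma\log n)=e^{\sigma u}/u$, which is at least $\log\log n$ for large $n$. Hence
$$\Pr(Y>\bar b_n)\le\frac{C}{n\log n\,(\log\log n)^{1/\gamma}},$$
and this is summable. The tail satisfies condition (b) of Theorem (6.1), so (4.3.1) holds. Theorem (4.3) gives convergence at every rate $\beta<\gamma/2$.

For these data, therefore, all three of Farden's choices $K_n=1$, $K$ and $n$ give convergence, while the intermediate choice $K_n=1+[\log n]$ does not.

**(6.7) REMARK.** For correlated regressors and windows shorter than $(\log n)^{2/3}$, Theorems (4.3) and (5.2) use different thresholds. No exact criterion is claimed in that range.

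## 7. The gains $a/n$.

**(7.1) THEOREM.** *If $\gamma=1$, then $W_n\to w_o$ a.s. for every window.*

PROOF. Since $E|X_0|^2<\infty$, we have $\max_{j\le n}|X_j|^2=o(n)$ a.s., the maximum being over positive $j$. All sufficiently large times are therefore stable.

By the ergodic theorem, $\sum_{j\in B}X_jX_j'=|B|R+o(N)$ a.s., uniformly over intervals $B\subset[1,2N]$. By (2.3.2), eventually
$$\sum_{k=N}^{2N-1}\mu_kF_k\ge cI,\qquad\sum_{k=N}^{2N-1}\mu_k\|F_k\|\le C.$$
Lemma (3.2) gives $\|Q_{N,2N-1}\|\le1-c$.

By Lemma (3.1), the conditional expectation of $\max_{N\le n<2N}|U_{N,n}|^4$ is eventually at most $C/N$, so this maximum tends to zero a.s. Hence $|V_{2N}|\le(1-c)|V_N|+o(1)$, and $V_N\to0$ along the scales. Finally, $|V_{n+1}|\le|V_N|+o(1)$ uniformly for $N\le n<2N$. ∎
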